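# Short proofs for reconstruction from anonymous experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Micali and Zhu showed that the ball of radius $r$ around the starting vertex of a random walk can be recovered from anonymous experiments. They also showed that this may require experiments of exponential length, and doubly exponentially many of them. We give short, self-contained proofs of these results at full strength. The algorithm is breadth-first search, and both lower bounds follow from one recursive way of secret-sharing a bit.

*Keywords:* Graph reconstruction, Random walk, Anonymous experiment, Secret sharing

## 1. Introduction

How much of a graph can be learned by observers who have no common names for its vertices? Micali and Zhu [8] answered this question with a reconstruction algorithm and two lower bounds. We reprove all three results, without using any of their lemmas.

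### 1.1. The model

**Walks.** Let $G=(V,E)$ be a simple undirected graph, possibly infinite, with finite degrees and a starting vertex $v$. A *random walk* starts at $v$ and repeatedly moves to a uniformly chosen neighbor. Its *length* is its number of steps.

**Experiments.** Number the vertices of a walk $1,2,\dots$ in order of first appearance. The resulting record is an *(anonymous) experiment*. For instance, $v\to b\to c\to b$ is recorded as $1\to2\to3\to2$. We write $\mathcal D_\ell$ for the law of the record of a random walk of length $\ell$. Different experiments come from independent walks.

**The goal.** The ball $B(v,r)$ is the subgraph induced by the vertices within distance $r$ of $v$. To *reconstruct* it is to output an isomorphic copy. All isomorphisms preserve the starting vertex.

### 1.2. The result for the basic problem

The main theorem of [8] assumes oracle access to the distributions.

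**Theorem 1.** *Suppose $B(v,r)$ has $n$ vertices and $m$ edges. A deterministic algorithm, given only $r$, reconstructs it in time $O(n^2)$ with at most $\binom{n+1}{2}$ membership queries to the sets $\operatorname{supp}(\mathcal D_\ell)$, $\ell\le 2(m+1)$.*

### 1.3. The results for the refined problem

Now let the algorithm receive only samples. It may be randomized and may choose their lengths adaptively.

**Theorem 1′.** *If $G$ has maximum degree at most $d$ and $m\le M$, then $\lceil d^{2M}\ln(1/\delta)\rceil$ experiments of length $2M$ suffice to reconstruct $B(v,r)$ with probability at least $1-\delta$.*

One can always take $M=d^{r+1}$, which is $O(d^r)$ for bounded $d$.

For the lower bounds, let $r\ge2$ and $h=\lfloor r/2\rfloor-1$. Consider any algorithm that reconstructs $B(v,r)$ with probability at least $\frac12$ on every infinite binary tree rooted at $v$. As in [8], a vertex of a binary tree has at most two children.

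**Theorem 2.** *If the algorithm uses any number of experiments, each of length at most $\ell$, then $\ell\ge 2^h=2^{\Omega(r)}$.*

**Theorem 3.** *If the algorithm uses at most $N$ experiments, of any lengths, then $N\ge\frac18(4/3)^{2^h}=2^{2^{\Omega(r)}}$.*

In [8], Theorem 3 is proved for the larger class of ternary trees, with a remark that the binary case takes a more involved analysis.

### 1.4. What is simpler: a quick summary

**The algorithm.** The proof of Theorem 1 in [8] uses four nested loops and an induction on the radius. We use two loops and a single test, and observe that the run is an ordinary breadth-first search of $G$. Two ideas are taken from [8]: growing one experiment by detours, and judging earlier queries against an embedding of the final one. The gain here lies in the organization.

**The lower bounds.** Here the argument is different and the gain is larger. For Theorem 2, the proof in [8] builds a bijection between walks and then takes a shortest distinguishing experiment. It rearranges that experiment into a normal form and shortens it by factoring its probability. Theorem 3 then needs a second family of trees, two Chernoff bounds and a union bound over time.

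We keep the recursion defining their trees, and their idea that the walk should drift away from the root. But we draw the trees in a *random left-to-right order*. A short induction shows that any fewer than $2^h$ vertex degrees then reveal nothing about the tree. Linearity of expectation transfers this to walks, so no walk is ever rearranged. One family of trees serves both theorems, and no concentration inequality is needed.

### 1.5. Related work

**Anonymous walks.** Theorem 1 is quoted as a foundation for several methods of learning on graphs, such as [4,5]. Kim et al. [6] use the fact that the record of a walk covering all edges determines the graph. This fact also underlies [8, Section 3.1] and our proof of Theorem 1′, but it gives no quadratic query bound. We know of no earlier proof of the full Theorems 1–3 other than that of [8].

**Other observation models.** Nguyen [9] reconstructs a finite graph from random colors seen along a walk. Lin [7, Appendix B.4] uses a recursive four-subtree construction to obtain trees with matching laws of random subtree lengths.

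**Secret sharing.** Recursively sharing the shares of a secret is a classical technique; see Benaloh and Leichter [1]. The property in Claim 4.3 below is *bounded indistinguishability*, studied by Bogdanov, Ishai, Viola and Williamson [2]. We borrow these ideas, but need none of their theorems.

### 1.6. Roadmap

Section 2 fixes notation. Section 3 treats the upper bounds, Section 4 the length of the experiments, and Section 5 their number.

## 2. Notation

**Words.** A *word* $W$ is a finite sequence that starts with $1$ and whose entries, called *names*, form a set $\{1,\dots,k\}$. As in [8], a word stands for the experiment obtained by renumbering its names in order of first appearance. The graph $\mathtt{Graph}(W)$ has the names as vertices, and an edge $ab$ for each step $a\to b$.

**Realizations.** A *realization* of $W$ is a list of distinct vertices $x_1=v,x_2,\dots,x_k$ such that $x_ax_b\in E$ for every step $a\to b$. Every finite walk from $v$ has positive probability. Hence a membership query on $W$ asks exactly whether $W$ has a realization.

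**Running time.** The oracle reads the queried word in place, at unit cost. The bound $O(n^2)$ in [8] likewise does not charge for copying or renumbering a query.

**Trees.** We write $\langle T,T'\rangle$ for the tree whose root has two children, carrying the subtrees $T$ and $T'$.

## 3. Theorem 1: breadth-first search without names

### 3.1. The algorithm

We maintain a realizable word $W$ with names $1,\dots,k$. To *test* a pair $(u,w)$, replace one occurrence of $u$ in $W$ by $u\to w\to u$ and query the result. If it is realizable, the test is *accepted* and the change is kept. Otherwise the change is undone. We call $w$ *old* if $w\le k$ at the time of the test, and *new* if $w=k+1$.

```
W ← 1;  k ← 1;  level(1) ← 0
for u = 1, 2, ...  while u ≤ k:                        (turn u)
    for w = u+1, u+2, ...  while w ≤ k or (w = k+1 and level(u) < r):
        test (u,w)
        if accepted and w is new:  k ← w;  level(w) ← level(u) + 1
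return Graph(W)
```

For intuition, let $r=1$ and let $v$ have three neighbors forming a path $a,c,b$. Turn 1 creates the names $2,3,4$, and name $2$ could still mean any of the three neighbors. Turn 2 accepts $(2,3)$ and $(2,4)$, which forces it to mean $c$. So we assign meanings to the names only in hindsight.

### 3.2. Proof of Theorem 1

**Lemma 3.1.** *Stop the algorithm at any time, and let $x$ realize the current word. Every test $(u,w)$ made so far satisfies the following.*

*(a) If it was accepted, then $x_ux_w\in E$.*

*(b) If it was rejected with $w$ old, then $x_ux_w\notin E$.*

*(c) If it was rejected with $w$ new, then all neighbors of $x_u$ are among $x_1,\dots,x_{w-1}$.*

**Proof.** An insertion preserves all existing steps, so $x$ restricts to a realization of every earlier value of $W$. This gives (a). A test adds only the steps $u\to w$ and $w\to u$. If (b) failed, then $x$ would restrict to a realization of the rejected word. If (c) failed, then $x_1,\dots,x_{w-1}$ followed by the extra neighbor would realize it. □

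By (a), we always have $\operatorname{dist}(v,x_w)\le\operatorname{level}(w)\le r$, so $k\le n$. Each pair $u<w\le n+1$ is tested at most once. The algorithm therefore halts after at most $\binom{n+1}2$ queries.

Fix a realization $x$ of the final word, and read each name $u$ as the vertex $x_u$. By (a) and (c), a turn $u$ of level less than $r$ appends to the list exactly the unlisted neighbors of $x_u$. A turn of level $r$ appends nothing. This is breadth-first search of $G$ to depth $r$, so it lists exactly the vertices of $B(v,r)$, with nondecreasing levels.¹

If $x_ux_w\in E$ and $u<w$, then $x_w$ is listed by the end of turn $u$. (When $u$ has level $r$, the list is already complete.) So $(u,w)$ is tested, and by (b) it is accepted. Together with (a), this shows that $x$ is an isomorphism from $\mathtt{Graph}(W)$ onto $B(v,r)$.

Each accepted test adds two steps and a different edge of the ball, so queries have length at most $2m+2$. Store $W$ as a linked list, with a pointer to one occurrence of each name. Each test then takes constant time, and the total time is $O(n^2)$. ■

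¹ For completeness, here is the textbook argument. Later names are created in the same or later turns, so by induction levels never decrease along the list. Hence, if $\operatorname{level}(u)<r$, every neighbor of $x_u$ has level at most $\operatorname{level}(u)+1$. By induction on $j$, every vertex at distance $j\le r$ is listed with level at most $j$.

### 3.3. Proof of Theorem 1′

For each sample $P$, take the ball of radius $r$ around $1$ in $\mathtt{Graph}(P)$. Output one with the most edges. Each candidate embeds in $B(v,r)$, so the output is correct as soon as some sampled walk traverses every edge of $B(v,r)$.

Section 3.2 provides such a walk of length $2m$. A sampled walk begins with it with probability at least $d^{-2M}$. So $N=\lceil d^{2M}\ln(1/\delta)\rceil$ samples fail with probability at most $(1-d^{-2M})^N\le\delta$. ■

## 4. Theorem 2: short experiments do not suffice

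Call the vertices at depth $2h+1$ of a tree *gates*. Call a walk *narrow* if it visits fewer than $2^h$ distinct gates. Both lower bounds rest on the next lemma.

**Lemma 4.1.** *For every $h\ge0$ there are three infinite binary trees with the following properties.*

*(a) Every gate has one or two children, and every other vertex has two.*

*(b) Their balls of radius $2h+2$ are pairwise non-isomorphic.*

*(c) For every experiment $P$ of any length $\ell$, the probability that the random walk of length $\ell$ is narrow and has record $P$ is the same on all three trees.*

We use three trees because a blind guess between two already succeeds with probability $\frac12$.

### 4.1. The hard instance

Let $z$ be a string of $2^D$ bits. Write its bits, from left to right, on the vertices at depth $D$ of the complete infinite binary tree. Wherever the bit is $0$, delete the right child and its descendants. Call the resulting tree $T(z)$. For strings of equal length, $T(yz)=\langle T(y),T(z)\rangle$.

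For a bit $b$, define a random string $X_b^h$ of length $4^h$ as follows. Set $X_b^0=b$. To sample $X_b^{h+1}$, toss a fair coin $c\in\{0,1\}$ and concatenate four blocks, sampled independently given $c$:

$$X_b^{h+1}=X^h_{c}\;\,X^h_{c\oplus b}\;\,X^h_{c\oplus1}\;\,X^h_{c\oplus1\oplus b}.$$

The subscripts read $0011$ or $1100$ when $b=0$, and $0110$ or $1001$ when $b=1$. Thus their pairing determines $b$, while each subscript alone is a fair bit. The next two claims iterate these two facts.

**Claim 4.2.** *The isomorphism type $T_b^h$ of $T(X_b^h)$ does not depend on the coins. The balls of radius $2h+1$ in $T_0^h$ and $T_1^h$ are not isomorphic.*

**Proof.** The root of $T_b^0$ has $1+b$ children. Inductively, both values of $c$ give

$$T_0^{h+1}=\big\langle\langle T_0^h,T_0^h\rangle,\langle T_1^h,T_1^h\rangle\big\rangle,\qquad 
T_1^{h+1}=\big\langle\langle T_0^h,T_1^h\rangle,\langle T_0^h,T_1^h\rangle\big\rangle .$$

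Cut both trees at depth $2h+3$. Siblings at depth $2$ carry isomorphic subtrees in the first tree, and non-isomorphic ones in the second. □

### 4.2. A hiding property

**Claim 4.3.** *For every set $S$ of fewer than $2^h$ positions, the law of $X_b^h$ restricted to $S$ does not depend on $b$.*

**Proof.** For $h=0$ the set is empty. For the inductive step, let $|S|<2^{h+1}$. Some three of the four blocks of $X_b^{h+1}$ each contain fewer than $2^h$ positions of $S$. By induction, their restrictions to $S$ have laws $\mu_1,\mu_2,\mu_3$ that do not depend on their subscripts.

Let $\nu_s$ be the law of the restriction of the remaining block when its subscript is $s$. That subscript is a fair bit, and the blocks are independent given $c$. So the joint law is

$$\mu_1\times\mu_2\times\mu_3\times\tfrac12(\nu_0+\nu_1)$$

for both values of $b$. □

### 4.3. Proof of Lemma 4.1

For $ab\in\{00,01,11\}$, let $Z_{ab}=X_a^hX_b^h$, with independent halves. Our three trees are $\langle T_a^h,T_b^h\rangle$. By Claim 4.2, they satisfy (b), and each is isomorphic to $T(Z_{ab})$ for every outcome of the coins. The bits of $Z_{ab}$ sit on the gates, so (a) holds.

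For (c), fix a walk $Q=q_0\to\dots\to q_\ell$ from the root of the complete binary tree. Let $p_Q(z)$ be the probability that the random walk on $T(z)$ follows $Q$. It is $0$ if $Q$ steps from a gate with bit $0$ to its right child. Otherwise it is $\prod_{i<\ell}1/\deg_{T(z)}(q_i)$. Hence *$p_Q(z)$ depends only on the bits at the gates that $Q$ visits.*

If $Q$ is narrow, Claim 4.3, applied to both halves of $Z_{ab}$, shows that $\mathbb E\,p_Q(Z_{ab})$ does not depend on $ab$.

Isomorphisms preserve records and narrowness. So for every outcome of the coins, the probability in (c) equals $\sum_Q p_Q(Z_{ab})$, where the sum is over the narrow walks $Q$ with record $P$ in the complete binary tree. It therefore equals the expectation

$$\sum_Q\mathbb E\,p_Q(Z_{ab}),$$

which does not depend on $ab$. ■

### 4.4. Proof of Theorem 2

Take $h=\lfloor r/2\rfloor-1$, so that the three trees have pairwise non-isomorphic balls of radius $r$.

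**Claim 4.4.** *Suppose an algorithm reconstructs $B(v,r)$ with probability at least $\frac12$ on each of the three trees. Then on one of them, with probability at least $\frac16$, some walk it samples is not narrow.*

**Proof.** Fix the algorithm's coins. Consider a sequence of records $P_1,\dots,P_t$, of the lengths it requests, after which it halts. The probability that it sees this sequence, with all walks narrow, is a product of $t$ probabilities from Lemma 4.1(c). It is therefore the same on all three trees.

Sum over such sequences and average over the coins. It follows that

$$\alpha_i=\Pr[\text{all walks are narrow and the output is the ball of tree } i]$$

does not depend on which of the three trees is sampled. These three events are disjoint, so some $\alpha_i\le\frac13$. On tree $i$, the success probability is at most $\frac13+\Pr[\text{some walk is not narrow}]$. □

Every walk of length less than $2^h$ is narrow. So Claim 4.4 forces $\ell\ge2^h$. ■

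For $\ell<2^h$, Lemma 4.1(c) in fact says that the three trees have the same $\mathcal D_\ell$. Thus, as in [8], the bound holds even when the distributions are known exactly.

## 5. Theorem 3: few experiments do not suffice

We keep the same trees. A long walk is of little use on them, because each gate it meets may well be its last.

### 5.1. An escape lemma

**Lemma 5.1.** *On each of the three trees, a random walk of any length visits at least $j\ge1$ distinct gates with probability at most $(3/4)^{j-1}$.*

**Proof.** It suffices to consider the infinite walk. From a gate, it steps to a child with probability at least $\frac12$. Strictly below the gate, its depth increases with probability $\frac23$ and decreases with probability $\frac13$. By the gambler's ruin formula [3, Chapter XIV], such a walk ever returns from the child to the gate with probability $\frac{1/3}{2/3}=\frac12$.

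So whenever the walk reaches a new gate, whatever its past, it never visits another with probability at least $\frac14$. Apply this at each of the first $j-1$ distinct gates. □

### 5.2. Proof of Theorem 3

Claim 4.4, Lemma 5.1 with $j=2^h$, and a union bound over the experiments give

$$\tfrac16\le N\,(3/4)^{2^h-1}.$$

Hence $N\ge\frac18(4/3)^{2^h}$. ■
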